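\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1.2in]{geometry}
\spnewtheorem{open}{Open problem}{\bfseries}{\itshape}
\spnewtheorem{problem2}{Problem}{\bfseries}{}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ext}{\mathrm{Ext}}

\title{The Trade-off between Time and Delay for Static Search in the PCRAM Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
The PCRAM of Hora, Kon\v{c}ick\'y and T\v{e}tek is a word-RAM attached to
pipelined circuits with $I$ pins. A query in this model costs time, when the
processor works, and delay, when it waits. We call their sum latency. For
deterministic search in a static set of $n$ keys of $w$ bits, where
$2\log n\le w\le n$ and $w^2\le I\le 2^{w/2}$, we determine the trade-off
between time and latency up to constant factors. We do so for comparison-based
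structures, and for arbitrary structures in at most $nI$ words. With comparisons
and $\log^2w\le\log I\le\log n$, the least latency is
$\Theta(\log n/\sqrt{\log I})$. For integer keys, the least latency has the same
order as the optimal query time of a word-RAM with $nI$ words of memory. It is
attained with $\Oh(n)$ words, $\Oh(I/w)$ words of scratch space, and circuits
that consist only of wires. In particular, for $w=\Theta(\log n)$, $n^\varepsilon$
pins give constant latency.
\end{abstract}

\section{Introduction}
An accelerator can process a large block of data in response to one instruction,
but the result arrives some steps later. With many independent tasks, pipelining
hides the wait. A single search is different, since each block it examines is
chosen using the previous results. Take a B-tree whose nodes are searched by a
circuit. Larger nodes make the tree shallower and the circuit deeper, and the
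answer arrives after $\Omega(\log n)$ steps whatever the node size. We ask whether
this is necessary: \emph{how soon can one search be answered, and how much waiting
must be paid for the instructions that are saved?}

\subsection{Previous work}
Hora, Kon\v{c}ick\'y and T\v{e}tek \cite{HKT} introduced the PCRAM as a model of a
CPU with an FPGA, together with the measures of time and delay. They derived a
lower bound of $\Omega(\log_{I/w}n)$ for comparison-based search from the I/O
model, and asked whether any data structure has faster queries on the PCRAM than
on the word-RAM. We know of no work on the trade-off between their two measures.

P\u{a}tra\c{s}cu and Thorup \cite{PT}, building on \cite{BF,FW}, determined the
complexity of static predecessor search on the word-RAM and in external memory.
For $2\log n\le w=\Oh(\log n)$ and linear space, the word-RAM needs
$\Theta(\log\log n)$ time. In external memory, computation on a block is free, so
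that model has no notion of delay. Constant query time is known on machines with
stronger memories. Brodnik et al.\ \cite{BCFKM} use words that share bits, in space
close to the size of the universe. Bille, G{\o}rtz and Stordalen \cite{BGS} use
linear space and an instruction that reads many scattered addresses at once. The
PCRAM has neither feature.

The result closest to our bound for comparisons is due to Snir \cite{Snir}. On an
exclusive-read PRAM with unboundedly many processors, searching takes
$\Theta(\sqrt{\log n})$ steps. Our square root comes from the same balance between
parallel precomputation and sequential descent. In his model, however, $p$
processors need $\Omega(\log n-\log p)$ steps, whereas we obtain a speedup already
from $n^{o(1)}$ pins.

\subsection{Our contributions}
All results concern deterministic worst-case queries on a static set, with
$2\log n\le w\le n$ and $w^2\le I\le2^{w/2}$. Logarithms are binary and
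$\lg z=\log(z+2)$. Throughout the paper,
\begin{gather*}
H=\Big\lceil\frac{\log n}{\log I}\Big\rceil,\qquad
\Lambda=\lg\frac{w}{\log I},\qquad
\rho=\log\Big(1+\frac{\log n}{\log I}\Big),\\
V=\frac{\Lambda}{\lg(\Lambda/\rho)},\qquad
P=1+\min\Big(\frac{\log n}{\log w},\,V\Big).
\end{gather*}

For $H\le t\le\log n$ we give a comparison-based structure with time $\Oh(t)$ and
latency
\[
\Oh\Big(t+H\Big(\log w+\frac{\log n}{t}\Big)\Big)
\]
(Section~\ref{sec:cmp}). We prove that this curve is optimal among
comparison-based structures, up to constant factors in both coordinates
(Section~\ref{sec:cmplow}). Its minimum is $\Theta(\sqrt{H\log n}+H\log w)$.

For integer keys we achieve latency $\Oh(P)$ (Sections~\ref{sec:gather}
to~\ref{sec:long}), which is the optimal query time of a word-RAM with $nI$ words.
For this problem, $I$ pins are thus worth a factor of $I$ in memory. Among
structures in at most $nI$ words, this latency is optimal. Moreover, time $t$
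below a small constant fraction of $P$ forces latency $\Omega(H\log n/t)$, so in
that range nothing improves on the comparison-based structure
(Section~\ref{sec:intlow}).

The upper bounds use $\Oh(n)$ words, $\Oh(I/w)$ words of scratch space and at most
$I$ gates. The lower bounds allow any number of gates. The upper bounds also
answer the question of \cite{HKT} affirmatively, even when all waiting is counted.

\section{Preliminaries}
\subsection{Searching on the word-RAM}
\begin{problem2}[Search]\strut\\
\emph{Input:} a set $Y\subseteq\{0,1\}^w$ of at most $n$ keys, to be preprocessed\\
\emph{Query:} given $x\in\{0,1\}^w$, return its rank $|\{y\in Y:y\le x\}|$.
\end{problem2}
We do not count preprocessing time. We use static dictionaries with linear space
and constant query time \cite{FKS}. We also use fusion trees, which search $m$ keys
in linear space and time $\Oh(1+\log_wm)$, and the constant-time computation of the
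most significant set bit \cite{FW}.

\begin{fact}[\cite{PT}]\label{fact:PT}
Consider $n$ keys of $w$ bits, stored in $S\ge n$ cells of $b\ge w$ bits, and let
$A=\lg(S/n)+\lg b$. The optimal number of cell probes of a deterministic
predecessor query is of the order of
\[
1+\min\left\{\log_bn,\ \ \lg\frac{w-\lg n}{A},\ \
\frac{\lg\frac wA}{\lg\big(\frac{A}{\lg n}\lg\frac wA\big)},\ \
\frac{\lg\frac wA}{\lg\big(\lg\frac wA\big/\lg\frac{\lg n}{A}\big)}\right\}.
\]
For $b=w$ this is also the optimal time on the word-RAM.
\end{fact}
The rank and the predecessor determine each other with $\Oh(1)$ further probes.
Suppose that $A=\Theta(\log I)$ and $w\ge2\log n$, and put $z=\log n/\log I$. The
last three terms are then of the order of $\Lambda$, $\Lambda/\lg(\Lambda/z)$ and
$\Lambda/\lg(\Lambda/\lg z)$. Since $\rho=\Theta(\min(z,\lg z))$, the bound becomes
\begin{equation}\label{eq:PT}
\Theta\big(1+\min(\log_bn,\,V)\big).
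\end{equation}
For $b=w$ and $S=nI$ this is $\Theta(P)$, as claimed above.

\subsection{Hashing and extractors}
\begin{fact}[\cite{DHKP}]\label{fact:ms}
Let $\beta\le\chi$, and let $\mu<2^\chi$ be a random odd number. Map a $\chi$-bit
number $\sigma$ to the top $\beta$ bits of $\mu\sigma\bmod2^\chi$. Two distinct
numbers collide with probability at most $2^{1-\beta}$.
\end{fact}

\begin{fact}[\cite{GUV}]\label{fact:ext}
For all $a\ge1$ and $\varepsilon>0$ there is a polynomial-time function
$\Ext\colon\{0,1\}^{6a}\times\{0,1\}^e\to\{0,1\}^{2a}$ with
$e=\Oh(\log(a/\varepsilon))$ and the following property. If $z$ is uniform on a set
of at least $2^{4a}$ strings and $u$ is uniform and independent of $z$, then
$\Ext(z,u)$ is within statistical distance $\varepsilon$ of uniform.
\end{fact}

\section{Model of Computation}
A PCRAM \cite{HKT} is a word-RAM, here with multiplication, together with a fixed
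list of synchronous circuits. Gates have fan-in at most two and unrestricted
fan-out. In total the circuits have at most $I$ input and output nodes, called
pins, and at most $G\ge I$ gates. They are generated in polynomial time, without
access to the data. A \emph{call} is one instruction naming a circuit and two
word-aligned addresses. The circuit takes its input from the contiguous window at
the first address when the call is issued. If its depth is $d$, its output appears
at the second address $d$ steps later. Copying $\Oh(I)$ bits counts as $\Oh(1)$
calls of identity circuits. For simultaneous writes, whose result the model leaves
undefined, our lower bounds let the most recently issued one prevail.

In each step the processor either waits or executes a register operation, a load,
a store or a call. The query starts in a register and the answer ends in one. The
\emph{time} $t\ge1$ is the worst-case number of instructions. The \emph{latency}
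$T\ge t$ is the worst-case number of steps.

\begin{definition}[Comparison-based structure]
A structure is comparison-based if it treats the keys and the query as indivisible
items. Its memory holds keys of $Y$ and ordinary words. The processor can move
items and compare two of them. A circuit can pass items along wires and through
multiplexers, and compare two of them by a comparator subcircuit. There are no
other operations on items.
\end{definition}
A comparator depends on $2w$ bits, so its depth exceeds $\log w$.

From now on we assume that $w$ exceeds a suitable absolute constant and that
\begin{equation}\label{eq:range}
2\log n\le w\le n,\qquad w^2\le I\le2^{w/2}.
\end{equation}
In particular $\rho\le\Lambda$ and $V\le\Lambda\le\log w$, and $nI$ words can be
addressed. A structure has \emph{linear space} if it occupies $\Oh(n)$ words and
uses $\Oh(I/w)$ further words whose initial content is irrelevant.

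\section{Algorithmic Results}
Both structures rest on one feature of the model. Selecting one of $k$ results
takes depth $\log k$ inside a circuit, but the processor does it with a single
load. We therefore let a shallow circuit produce many answers, of which the
processor reads only a few.

\subsection{Searching by comparisons}\label{sec:cmp}
\begin{theorem}\label{th:cmpup}
Assume \eqref{eq:range} and let $H\le\tau\le\log n$. There is a comparison-based
structure with linear space, time $\Oh(\tau)$ and latency
$\Oh(\tau+H(\log w+(\log n)/\tau))$.
\end{theorem}
\begin{proof}
Let $D=\lfloor\min(\log I,\log n)/8\rfloor$, so that $(\log n)/D=\Theta(H)$. Put
$d=\min(D,\lceil(\log n)/\tau\rceil)$. Since $\tau\ge H$, we have
$d=\Theta((\log n)/\tau)$. Let $u=\lfloor D/d\rfloor$ and $k=2^{du}-1$. Store $Y$
in a B-tree with $k$ keys per node. Its height is $\Oh(H)$. An incomplete node
repeats its last key and records its true size.

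View the keys of one node as a complete $2^d$-ary search tree of height $u$. Our
circuit receives $x$ and the $k$ keys, and compares $x$ with all of them in depth
$\Oh(\log w)$. For \emph{every} vertex of the small tree, it then outputs a word
holding the number of keys of that vertex that are at most $x$. This is the
position of the last one in a monotone string of $2^d-1$ bits. The circuit marks
that position in constant depth and encodes it by $d$ trees of OR gates of depth
$d$.

The circuit has depth $\Oh(\log w+d)$ and $\Oh(kw)=\Oh(I^{5/8})$ nodes per layer,
including the identity gates that make it synchronous. Hence the circuits for all
pairs $(d,u)$ with $du\le(\log I)/8$ together use $o(I)$ gates and pins.

To search a node, copy it next to $x$, call the circuit and wait for its output.
Then descend the small tree with $u$ loads. This takes $\Oh(u)$ instructions and
$\Oh(u+\log w+d)$ steps. The theorem follows because
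$Hu=\Oh((\log n)/d)=\Oh(\tau)$.\qed
\end{proof}

\subsection{Gathering scattered bits}\label{sec:gather}
A \emph{wiring} is a circuit of depth one that has only identity gates, and in
which each input feeds at most one gate. In this section we use
$L=\lfloor(\log I)/8\rfloor$. We fix a function
$\pi\colon\{0,1\}^L\to\{0,\dots,2^L-1\}^L$ computable in time polynomial in $I$.

\begin{problem2}[Gather]\strut\\
\emph{Input:} $z\in\{0,1\}^L$ and the address of an array $B$ of at most $2^L$
bits, each stored as a word of $w$ equal bits\\
\emph{Output:} one word containing $B[\pi(z)_1],\dots,B[\pi(z)_L]$. Positions
beyond the end of $B$ may give any value.
\end{problem2}

\begin{lemma}\label{lem:gather}
Gather can be solved with latency $\Oh(1)$ by one wiring with $\Oh(I^{3/4})$ pins.
\end{lemma}
\begin{proof}
The input consists of $2^L$ segments of $2^L$ words, and the output of $2^L$
words. For $i\le L$, bit $i$ of output word $z$ copies bit $i$ of word $\pi(z)_i$
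of segment $z$. For $i>L$ it copies bit $i$ of the first word of that segment.
There are at most $2\cdot4^Lw\le2I^{3/4}$ pins.

The processor starts the input window $z2^L$ words before $B$, so that $B$ falls
on segment $z$. It then loads output word $z$ and masks the unwanted bits. To keep
all windows inside the memory, we leave $4^L\le I/w$ unused words on either side of
the whole data structure.\qed
\end{proof}

Taking $B=(0,1)$, we can also evaluate with latency $\Oh(1)$ any fixed function
$\{0,1\}^L\to\{0,1\}^L$ computable in time polynomial in $I$. We will use only
constantly many functions $\pi$, so their wirings fit together.

\subsection{Short keys}\label{sec:short}
Let $a$ be the largest power of two below $L/C_0$, for a sufficiently large
constant $C_0$. Thus $a=\Theta(\log I)$. Let $r=\lceil\sqrt a\rceil$.

We search among $a$-bit keys by testing all prefixes of the query at once, as in
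\cite{BGS,DKT}. Lemma~\ref{lem:gather} gives us only $\Oh(1)$ bits per prefix, and
all hash functions together must be described by $\Oh(a)$ bits. As in a Bloomier
filter \cite{CKRT}, we therefore store values for the relevant strings and accept
arbitrary answers elsewhere.

The \emph{nodes} of a key are its $a$ nonempty prefixes, and the strings obtained
from them by flipping the last bit. Given a set $Y\subseteq\{0,1\}^a$, a node
\emph{collides} under a function $g$ if a different node of some key of $Y$ has the
same image. Given functions $g_1,\dots,g_{a+r}$, a key is \emph{bad} if
\begin{enumerate}
\item for at least $r$ values $j\le a$, its prefix of length $j$ collides under
$g_j$, or
\item one of its nodes collides under all of $g_{a+1},\dots,g_{a+r}$.
\end{enumerate}

\begin{lemma}\label{lem:hash}
Let $|Y|=m\ge1$ and $1\le s\le2r$. There are functions $g_1,\dots,g_{a+r}$ with a
range of size $\Oh(a^22^sm)$ for which at most $2^{-sr}m$ keys are bad. A fixed
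algorithm evaluates them in time $2^{\Oh(a)}$ from a seed of $\Oh(a)$ bits.
\end{lemma}
\begin{proof}
Put $p=2^{-s}/(3a)$, and let $M$ be the least power of two with $M\ge4am/p$. Then
$M\le24a^22^sm\le2^{2a}$. Identify the strings of length at most $a$ with distinct
elements of $\mathbb F_{2^{2a}}$. For $\sigma\in\mathbb F_{2^{2a}}$, let
$f_\sigma(v)$ be the first $\log M$ bits of $\sigma v$. Two distinct strings have
the same image for a $1/M$ fraction of all $\sigma$, and there are at most $2am$
nodes. So the set $S_v$ of those $\sigma$ for which node $v$ collides under
$f_\sigma$ has density at most $p/2$.

We use an extractor as a sampler, following \cite{Zuck}. Take $\Ext$ from
Fact~\ref{fact:ext} with $\varepsilon=p/2$. Then $e=\Oh(r)$, and we may assume
$2^e\ge a+r$. For each node $v$, fewer than $2^{4a}$ strings $z$ satisfy
$\Pr_u[\Ext(z,u)\in S_v]>p$. There are fewer than $2^{a+1}$ nodes, so we can fix
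$z\in\{0,1\}^{6a}$ for which this probability is at most $p$ for every node.

Let $u_1,\dots,u_{a+r}$ be the values, at distinct points, of a random polynomial
of degree less than $r$ over $\mathbb F_{2^e}$. They are uniform and $r$-wise
independent. Put $g_j=f_{\Ext(z,u_j)}$. A given key is bad with probability at most
\[
\binom ar p^r+2ap^r\le(3ap)^r=2^{-sr}.
\]
Fix a polynomial for which the number of bad keys is at most its expectation. The
seed consists of $\log M$, $z$ and the $re=\Oh(a)$ bits of the polynomial.\qed
\end{proof}

\begin{lemma}\label{lem:short}
A set of $m\ge1$ keys of $a$ bits can be stored in $\Oh(a^3m)$ words so that a
query $x$ of $a$ bits is answered with latency $\Oh(1)$, using only wirings. The
answer consists of the rank of $x$ and a key that has the longest common prefix
with $x$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hash} with $s=2$. Let $Y_2$ be the set of bad keys and $Y_1$
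the rest. Removing keys creates no collisions, so $Y_1$ has no bad key under these
functions. If $Y_2$ is nonempty, apply the lemma to it with $s=2r$. Since
$|Y_2|\le2^{-2r}m$, the range again has size $\Oh(a^2m)$. This time the number of
bad keys is at most $2^{-2r^2}2^a<1$. We treat each nonempty part
$Y'\in\{Y_1,Y_2\}$ separately, with its own functions.

Give a node the \emph{value} one if it is a prefix of a key of $Y'$, and zero
otherwise. For each $g_j$ we keep a table indexed by its range. A cell holds a flag
saying that exactly one node is mapped to it, and in that case the value of the
node. All the tables form one array of $\Oh(a^3m)\le2^L$ bits.

Write $x_{\le j}$ for the prefix of $x$ of length $j$. In the \emph{first phase} we
gather cell $g_j(x_{\le j})$ of table $j$, for $j=1,\dots,a$. In the \emph{second
phase} we take the first $r$ indices $j$ whose flag was off, or all of them if
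there are fewer. For each of them we gather cell $g_{a+i}(x_{\le j})$ of table
$a+i$, for $i=1,\dots,r$. Each phase reads $\Oh(a)$ bits. Their positions are a
fixed function of the seed, the query and the bits read before, which are $\Oh(a)$
bits in all. So Lemma~\ref{lem:gather} applies.

Let $y\in Y'$ have the longest common prefix with $x$, and let $\lambda$ be its
length. For $j\le\min(\lambda+1,a)$ the string $x_{\le j}$ is a node of $y$, so its
flag is off exactly when it collides. As $y$ is not bad, this happens for at most
$r-1$ indices $j\le\lambda$, and possibly for $\lambda+1$. The second phase
therefore treats all these indices, and for each of them it finds a cell with the
flag on. We thus learn the true values for all $j\le\min(\lambda+1,a)$. They are
$\lambda$ ones, followed by a zero if $\lambda<a$. Hence $\lambda$ is a fixed
function of the gathered bits, whatever was read for larger $j$.

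The larger of the results for $Y_1$ and $Y_2$ is the length $\lambda$ for the whole
set. A dictionary maps each prefix of a key to the least and the greatest rank of a
key with that prefix. Look up $x_{\le\lambda}$. If $\lambda=a$, then $x$ is a key.
Otherwise the next bit of $x$ tells whether $x$ precedes or follows all the keys
with this prefix.\qed
\end{proof}

\subsection{Long keys}\label{sec:long}
We now use the reduction of Beame and Fich \cite{BF}, with parameters chosen as in
the manner of \cite{PT}. On the word-RAM its speed is paid for by large tables.
Lemma~\ref{lem:short} takes their place.

\begin{theorem}\label{th:intup}
Assume \eqref{eq:range}. Search can be solved in linear space with latency
$\Oh(P)$, using no circuits other than wirings.
\end{theorem}
\begin{proof}
A fusion tree gives latency $\Oh(\log n/\log w)$, so it remains to achieve
$\Oh(1+V)$. Let $h$ be the least power of two with $h\ge2\sqrt{\Lambda/\rho}$. We
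have $\Lambda\le\min(\log n,\log I)$ and $\rho\ge\min(1,\log n/\log I)$. Hence
$\Lambda/\rho\le\log I$, and so $2\le h=\Oh(\sqrt a)$.

An instance is a set $Y$ of $m$ keys whose length $\ell$ is a power of two. At the
start we pad the keys to such a length $\ell<2w$. Let $R$ be the largest power of
two with $R\le\max(a,\log m)$. For any set of at most $m$ strings of $R$ bits, the
queries of Lemma~\ref{lem:short} can be answered with constant latency in
$\Oh(a^3m)$ words. If $R=a$ this is the lemma, and otherwise $2^R\le m$ and we
tabulate all answers. An instance with $m=1$ or $\ell\le R$ is thus solved
directly.

\medskip\noindent\emph{Splitters.}
In any other instance, cut the keys into $k=\min(h,\ell/R)\ge2$ characters of
$\chi=\ell/k\ge R$ bits. Put $q=2^{\lfloor R/(4h)\rfloor}$. Call every
$\lceil m/q\rceil$-th key, starting from the smallest, a splitter. There are at
most $q$ splitters, and a run of consecutive keys without a splitter has fewer than
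$m/q$ keys.

Hash characters to $\beta=R/k$ bits by Fact~\ref{fact:ms}. Consider the pairs of
distinct characters that occur at the same position in two splitters. The expected
number of colliding pairs is at most $kq^22^{-\beta}\le h2^{-R/(2h)}<1$, so we can
fix a function with none. The \emph{sketch} of a string is the $R$-bit
concatenation of the hashes of its characters. It takes constant time to compute.
Two multiplications hash the even and the odd characters. A multiplication by
$\sum_{j<k}2^{j(\chi-\beta)}$ then brings the hashes next to each other, and the
shifted copies do not overlap because $k\beta\le\chi$.

Given $x$, we find a splitter whose sketch has the longest common prefix with the
sketch of $x$. Suppose some splitter agrees with $x$ in the first $j$ characters.
The one we found has the same first $j$ hashes as that splitter, and therefore the
same first $j$ characters. Comparing it with $x$ thus gives the longest prefix $u$
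of $x$, in whole characters, that is also a prefix of a splitter.

\medskip\noindent\emph{Recursion.}
If $u=x$, a dictionary gives the rank. Otherwise let $\sigma$ be the next character
of $x$. A dictionary of the prefixes of keys distinguishes two cases and points to
the next instance.
\begin{enumerate}
\item[(i)] Some key starts with $u\sigma$. Such keys are consecutive and include no
splitter. We search among these fewer than $m/q$ keys and add a stored offset.
\item[(ii)] No key starts with $u\sigma$. We search for $\sigma$ in the set $C_u$
of characters that follow $u$ in some key. The result determines the rank of $x$,
which we read from an array of $|C_u|+1$ entries.
\end{enumerate}

\noindent\emph{Depth.}
The size $m$ never grows. Case (i) decreases $\log m$ by at least
$\log q=\Omega((a+\log m)/h)$. Since $a+\log m$ stays between $a$ and $a+\log n$,
this case occurs $\Oh(h\rho)$ times. Case (ii) with $k=h$ divides the length by $h$
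and leaves it at least $a$, so it occurs $\Oh(\Lambda/\log h)$ times. Case (ii)
with $k<h$ produces length $R$. The next instance is then either solved directly or
has a smaller $R$, so this occurs $\Oh(1+\rho)$ times. Now
$h\rho\le4\sqrt{\Lambda\rho}=\Oh(V)$ and $\log h=\Omega(\lg(\Lambda/\rho))$. The
depth is therefore $\Oh(1+V)$, and each level has constant latency.

\medskip\noindent\emph{Space.}
The subinstances of type (i) are disjoint. The sets $C_u$ are the sets of children
of distinct vertices in a trie with $m$ leaves, so $\sum_u(|C_u|-1)<m$. Thus the
subinstances with at least two keys have total size at most $3m$. The instance
itself, together with its one-key subinstances, takes $mw^{\Oh(1)}$ words. The
depth is $\Oh(\log w)$, so the whole structure takes at most $w^C$ words per key,
for an absolute constant $C$. We build it only for the keys whose rank is divisible
by $w^C$. Each gap between them is stored in a fusion tree, which is searched in
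constant time.\qed
\end{proof}

\section{Lower Bounds}
\subsection{Epochs}
Fix an integer $d\ge1$ and divide the steps of a query into \emph{epochs} of $d$
steps. A bit is \emph{old} if it belongs to the initial memory, was written by a
store, or was produced by a call issued in an earlier epoch. The \emph{trace} lists
the loads, stores and calls issued so far, with their step numbers, addresses and
circuits, but without their data.

\begin{lemma}\label{lem:epoch}
\textup{(a)} A loaded word is computed from at most $w2^d$ old bits by a circuit of
depth at most $d$. \textup{(b)} The inputs of all calls of an epoch are computed
from at most $dI$ old bits. In both cases the trace determines the computation and
the origin of each of these old bits.
\end{lemma}
\begin{proof}
The trace tells which write last changed each memory bit at each step. Whenever a
bit comes from a call of the current epoch, substitute the subcircuit that produced
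it, and continue with the inputs of that subcircuit. Along any chain of such calls,
each is issued no earlier than the previous one delivers, so their depths sum to at
most $d$. Since the fan-in is at most two, this proves (a). For (b), each old bit
that we reach is an input of one of the at most $d$ calls of the epoch.\qed
\end{proof}

\subsection{Comparisons}\label{sec:cmplow}
\begin{theorem}\label{th:cmplow}
Assume \eqref{eq:range}. A deterministic comparison-based structure, with any space
and any number of gates, has $t=\Omega(H)$. If $t\le(\log n)/6$, then
$T=\Omega(t+H(\log w+(\log n)/t))$.
\end{theorem}
\begin{proof}
Let $Y=\{1,3,\dots,2n-1\}$. An adversary keeps a set of candidate queries,
initially $\{0,2,\dots,2n\}$. All candidates must give the same trace, the same
registers and the same old values, where the query counts as one and the same item.
At the end only one candidate can remain, as their ranks differ.

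Fixing the order of the query relative to $k$ keys splits the candidates into at
most $k+1$ classes, and the adversary keeps the largest. A comparison by the
processor requires $k=1$. For a load, Lemma~\ref{lem:epoch}(a) shows that
$k=w2^d$ keys suffice to fix the outcome of every relevant comparator, and with it
the loaded word. If $d<\log w$, no comparator fits into depth $d$, so the load
costs nothing. At the end of an epoch containing a call, $k=dI$ keys suffice to fix
the inputs of its calls and the outcomes of their comparators. This restores the
invariant for the next epoch. Hence
\[
\log n\le\gamma t+\min(t,\lfloor T/d\rfloor)\log(dI+1),
\]
where $\gamma=1$ if $d<\log w$ and $\gamma=2d+1$ otherwise.

The choice $d=1$ gives $t=\Omega(H)$. If $t\le(\log n)/6$, take
$d=\max(\lceil\log w\rceil-1,\lfloor(\log n)/(6t)\rfloor)$. Then
$\gamma t\le(\log n)/2$ and $d\le I$. So $\lfloor T/d\rfloor$ is a positive integer
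of size $\Omega(\log n/\log I)$, which gives $T=\Omega(dH)$. Finally, $T\ge t$.\qed
\end{proof}

\subsection{Round elimination with unequal answers}
An \emph{$n$-step function} is a Boolean function on $\{0,1\}^\ell$ whose domain
splits into at most $n$ intervals on which it is constant. In the \emph{game
$(n,\ell)$}, Alice holds $x$, Bob holds an $n$-step function $f$, and Alice must
output $f(x)$. A protocol for this game also solves the games with smaller
parameters.

An \emph{$(\alpha;b_1,\dots,b_r)$-protocol} has $r$ rounds and shared randomness.
In round $j$, Alice asks a question of $\alpha$ bits. Bob answers with $b_j$ bits
that depend only on $j$, this question, $f$ and the randomness. Error is measured
on the worst input.

The next lemma combines round elimination \cite{MNSW,SV} with the message
compression and message switching of Chakrabarti and Regev \cite{CR}.
P\u{a}tra\c{s}cu and Thorup \cite{PT} used the same combination. We include a proof
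because we need answers of very different lengths.

\begin{lemma}\label{lem:rounds}
Let $r\ge1$ and $h,n\ge2$ be integers. If the game $(n,\ell)$ has an errorless
$(\alpha;b_1,\dots,b_r)$-protocol, then
\[
\log n\le\sum_{j=1}^r\log b_j+\Oh\big(r^2(\alpha/h+1)\big)
\qquad\text{or}\qquad \ell<(4h)^r\log n .
\]
\end{lemma}
\begin{proof}
Put $\delta=1/(20r)$, $\kappa=\lceil(\alpha/h+1)/\delta\rceil$ and
$K=2^\kappa/\delta$. Let $q_j$ be the least power of two with
$q_j\ge Kb_j/\delta^2$. We remove the first round in two steps. By the minimax
theorem, each step only has to bound the error under an arbitrary distribution
$\mu$ on the inputs of the smaller game. All randomness that we introduce can be
made shared.

\medskip\noindent\emph{Removing the question.}
From a protocol for $(n',h\ell')$ we obtain one for $(n',\ell')$ in which the first
round is replaced by an opening message of $Kb_1$ bits from Bob. The error grows by
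at most $3\delta$.

Choose $J\in\{1,\dots,h\}$ uniformly and $(X_J,F)$ from $\mu$. Choose the other
blocks $X_i$ independently from the first marginal of $\mu$. Give Alice
$X_1\cdots X_h$. Bob's function applies $F$ to block $J$ on the strings that start
with $X_{<J}$. It equals $F(0\cdots0)$ on smaller strings and $F(1\cdots1)$ on
larger ones, so it is an $n'$-step function. Fix the coins so that the error on
this distribution does not grow.

Let $Q$ be the first question and $Z=(J,X_{<J})$. Let $\nu$ be the law of $Q$ given
$Z$, and $\nu'$ its law given $Z$ and $X_J$. By the chain rule, the mutual
information of $X_J$ and $Q$ given $Z$ is at most $\alpha/h$. This is the
expectation of $\log(\nu'(Q)/\nu(Q))$. The negative part of this logarithm has
expectation at most $1$. So by Markov's inequality, the quantity
$\eta=\Pr_{Q\sim\nu'}[\nu'(Q)>2^\kappa\nu(Q)]$ has mean at most $\delta$.

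On input $(X_J,F)$, the players draw $Z$ and $K$ independent questions from $\nu$,
using shared randomness. Bob answers all of them. Alice goes through them in order,
accepts $Q$ with probability $\min(1,2^{-\kappa}\nu'(Q)/\nu(Q))$, and keeps the
first one accepted. Its law is proportional to $\min(\nu',2^\kappa\nu)$, which has
total mass at least $1-\eta$. The law is therefore within distance $\eta$ of
$\nu'$. If $\eta\le1/2$, she accepts none with probability at most
$\exp(-1/(2\delta))\le\delta$. She now draws $X_{>J}$ conditioned on $Z,X_J,Q$, and
the players continue from round two. For given $Z$ and $X_J$, the simulated
execution is within distance $2\eta+\delta$ of the true one. On average this is at
most $3\delta$.

\medskip\noindent\emph{Removing the answer.}
From a protocol for $(q_1n',\ell'+\log q_1)$ with such an opening message, we
obtain one for $(n',\ell')$ without it. The error grows by at most $\delta$.

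Draw $q_1$ independent pairs $(X_i,F_i)$ from $\mu$, and a uniform index $J$. Give
Alice $(J,X_J)$ and Bob the function $(i,y)\mapsto F_i(y)$. Fix the coins as
before, and let $W$ be the opening message. By independence, the mutual information
of $(X_J,F_J)$ and $W$ given $J$ is at most $Kb_1/q_1\le\delta^2$. By Pinsker's
inequality, the joint law of $(J,W)$ and $(X_J,F_J)$ is within distance $\delta$ of
the product of the two laws. So the players draw $(J,W)$ from shared randomness and
use their input as $(X_J,F_J)$. Bob draws the other $F_i$ conditioned on $J,W,F_J$,
or arbitrarily if the condition has probability zero.

\medskip
Suppose now that $\prod_jq_j\le n$ and $\ell\ge(4h)^r\log n$. Start with the game
$(\prod_jq_j,\ell)$ and remove all rounds. Round $j$ changes the length from
$\ell'$ to $\lfloor\ell'/h\rfloor-\log q_j$, which is at least $\ell'/(4h)$
whenever $\ell'\ge4h\log n$. We end with a protocol that has no communication and
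error at most $4r\delta=1/5$. This is impossible, since $f$ may be either constant
function. The lemma follows from $\log q_j=\log b_j+\Oh(r(\alpha/h+1))$.\qed
\end{proof}

\subsection{Integer keys}\label{sec:intlow}
\begin{theorem}\label{th:intlow}
There is a constant $c>0$ such that the following holds under \eqref{eq:range}.
Consider a deterministic structure for Search that uses only the first $nI$ words
of memory, and any number of gates. If $t\le cP$, then $t=\Omega(H)$ and
$T=\Omega(H(\log n)/t)$.
\end{theorem}
\begin{proof}
The hidden constants in this proof do not depend on $c$, which we choose small
enough. From $1\le t\le cP$ we get
\begin{equation}\label{eq:t}
t\le2c\,\frac{\log n}{\log w},\qquad t\le2cV\le2c\Lambda.
\end{equation}
Group the memory into cells of $\lceil I/w\rceil$ words. Each instruction reads at
most two cells, so \eqref{eq:PT} gives $t=\Omega(\min(\log n/\log I,V))$. Together
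with \eqref{eq:t}, this yields $H=\Oh(t)$.

Let $d=\lceil c(\log n)/t\rceil$. By \eqref{eq:t}, we have $\log w\le2d$ and
$td\le2c\log n$. We assume $T<cdH$ and derive a contradiction. Put
$E=\min(t,\lfloor T/d\rfloor)<cH$. If $E\ge1$, then $H>1$ and so
$H\le2\log n/\log I$. Thus $E\log I\le2c\log n$ in all cases.

\medskip\noindent\emph{The protocol.}
Every $n$-step function on $\{0,1\}^w$ is the parity of the rank in some set of at
most $n$ keys. Bob builds the structure for this set, and Alice simulates the
processor. She maintains the registers, all stored values, and the inputs of all
calls of earlier epochs. The only old bits she lacks are those of the initial
memory.

At a load she sends the trace, and Bob returns the at most $w2^d$ initial bits
needed in Lemma~\ref{lem:epoch}(a). Call this a short round. At the end of an epoch
containing a call she again sends the trace, and Bob returns the at most $dI$
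initial bits needed in Lemma~\ref{lem:epoch}(b). Call this a long round. There are
at most $t$ short rounds and at most $E$ long ones. Since $T=\Oh(\log^2n)$, a
question has $\alpha=\Oh(t\log(nI))$ bits.

The order of short and long rounds depends on the input, so we embed it into a
fixed schedule. If $E=0$, take $t$ short rounds. Otherwise take $2E$ blocks, each
with $\lceil t/E\rceil$ short rounds followed by a long one. Alice puts each
question into the next round of the right kind, and asks dummy questions in the
rounds she skips. Every block she leaves has served a long question or
$\lceil t/E\rceil$ short ones, so $2E$ blocks suffice. The schedule has $r\le6t$
rounds, and
\[
\sum_j\log b_j\le4t(d+\log w)+2E\log(dI)=\Oh(c\log n).
\]

\noindent\emph{The contradiction.}
Put $y=\log(nI)/\log n$ and $h=\lceil t^3y/c\rceil$. Then
$r^2\alpha/h=\Oh(c\log n)$. Multiplying the two bounds in \eqref{eq:t} and using
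$\Lambda\le\log w$, we also get $r^2=\Oh(c\log n)$. For small $c$, the first
alternative of Lemma~\ref{lem:rounds} therefore fails, and $w<(4h)^{6t}\log n$. We
have $w/\log I\le Hw/\log n$ and $H=\Oh(t)$, and \eqref{eq:t} gives
$h\le16y\Lambda^3$. Consequently
\[
\Lambda=\Oh(t\log(4h))=\Oh(t\lg(y\Lambda)).
\]
If $I\ge n$, then $y=\Oh(1/\rho)$. If $I<n$, then $y\le2$ and
$\rho\le\log(1+H)=\Oh(\sqrt\Lambda)$, because $H=\Oh(t)=\Oh(\Lambda)$. In both
cases $\lg(y\Lambda)=\Oh(\lg(\Lambda/\rho))$. Hence $V=\Oh(t)$, which contradicts
\eqref{eq:t} for small $c$. We conclude that $T\ge cdH\ge c^2H(\log n)/t$.\qed
\end{proof}

For $H\le\tau\le P$ we have $\tau=\Oh(\log w)$ and $\log w=\Oh((\log n)/\tau)$. In
this range Theorem~\ref{th:cmpup} gives latency $\Oh(H(\log n)/\tau)$, which
matches Theorem~\ref{th:intlow}.

\begin{corollary}
Assume \eqref{eq:range}. The least latency of a deterministic structure for Search
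is $\Theta(\sqrt{H\log n}+H\log w)$ among comparison-based structures, and
$\Theta(P)$ among all structures in at most $nI$ words. Both are attained in linear
space.
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{th:cmpup} with $\tau=\sqrt{H\log n}$, and
Theorem~\ref{th:intup}. The first expression is $\Oh(\log n)$, so for its lower
bound we may assume $t\le(\log n)/6$. Then Theorem~\ref{th:cmplow} applies, and
$t+H(\log n)/t\ge2\sqrt{H\log n}$. For the second lower bound we may assume
$t\le cP$. Then Theorem~\ref{th:intlow} and \eqref{eq:t} give
$T=\Omega(\log w)=\Omega(P)$.\qed
\end{proof}

For $\log^2w\le\log I\le\log n$, the first bound is $\Theta(\log n/\sqrt{\log I})$.
For $w=\Theta(\log n)$ we have $\rho=\Theta(\Lambda)$, and the second bound is
$\Theta(\lg(\log n/\log I))$. With $w=\Theta(\log n)$ and $I=n^\varepsilon$ for a
constant $0<\varepsilon\le1$, the least latency is thus $\Theta(\sqrt{\log n})$
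with comparisons and constant with integer keys.

\section{Open Problems}
Our structures are static, and an insertion may invalidate the seeds chosen in
Lemma~\ref{lem:hash}.
\begin{open}[Updates]
Can query latency $\Oh(P)$ be combined with linear space and expected amortized
update time $\Oh(P)$?
\end{open}
Theorem~\ref{th:intup} needs no fan-out. The circuit of Theorem~\ref{th:cmpup},
however, passes the query to many comparators in one step, as the model allows.
\begin{open}[Bounded fan-out]
What is the trade-off for comparison-based search when every node of a circuit has
fan-out at most two?
\end{open}

\end{document}
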